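# Exceptional Weights for Best Polynomial Approximation of a Smooth Function and Its Derivatives

Claude

*Autonomous unpublished manuscript*

A polynomial can be fitted to a function and its first $r$ derivatives by minimizing either the largest of the $r+1$ uniform errors or a weighted sum of them. For the first objective, uniqueness and its failure were studied by Moursund [12], Chalmers [4], and R. A. Lorentz [11]. The second objective is that of Gehner's program (20) in [7], which follows work of Laurent [9]. It also arises from approximation with a vector-valued norm [2], [7, Section 4]. The characterization theorems for this program leave open whether it has only one solution, and we know of no earlier description of the weights for which it does.

We show that for polynomial approximation of smooth functions, with constant weights, the answer depends on the arithmetic of the weights. Call $L$ *exceptional in degree* $n\ge 1$ if some $f\in C^2[0,L]$ has more than one best approximation of degree at most $n$ in the norm $\max|f|+\max|f'|$. We prove:

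(i) In each degree there are finitely many exceptional lengths, and all are algebraic numbers.

(ii) In each degree the smallest exceptional length is $2$.

(iii) As the degree increases, the exceptional lengths become dense in $[2,\infty)$.

Thus best approximations to $C^2$ functions are unique in every degree $n\ge1$ on $[0,1]$ and on $[0,\pi]$, but uniqueness fails for lengths arbitrarily close to $\pi$.

Section 1 contains the optimality conditions and a method for constructing examples. Section 2 treats $f\in C^{r+1}[0,1]$ and degrees $n\ge r$. There the solution set is shown to have dimension at most $r-\rho$, where $\rho$ is the transcendence degree of the ratios of the weights, and examples attain this bound for every $r$ and $\rho$. Section 3 proves (i) and (ii), and Section 4 proves (iii). Section 5 shows that if $f'$ is only required to be Lipschitz, uniqueness fails for every length and every degree $n\ge2$.

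## 1. Introduction and Preliminaries

Let $\|\cdot\|$ be the maximum norm on $[0,1]$, and let $P_n$ be the space of real polynomials of degree at most $n$. Throughout, $n\ge r\ge1$, and $w=(w_0,\dots,w_r)$ is a vector of positive constants. For $f\in C^r[0,1]$ consider the problem

$$\underset{p\in P_n,\ \tau}{\text{minimize}}\ \sum_{k=0}^r w_k\tau_k$$

s.t.

$$-\tau_k\le f^{(k)}(t)-p^{(k)}(t)\le\tau_k,\qquad t\in[0,1],\quad k=0,\dots,r. \tag{P}$$

Equivalently, we minimize $N_w(f-p)$, where $N_w(g)=\sum_k w_k\|g^{(k)}\|$. The optimal polynomials form a nonempty convex set $B(f)$.

We shall need the theorem of Atkinson and Sharma [1] in the following form.

**Theorem 1.** *Let $S$ be a set of $N$ pairs $(t,k)$, where $t\in[0,1]$ and $k\ge0$ is an integer. Assume that*

(i) *for $j=0,\dots,N-1$, at least $j+1$ pairs have $k\le j$;*

(ii) *for each $t\in(0,1)$, every maximal run of consecutive integers in $\{k:(t,k)\in S\}$ either begins at $0$ or has even length.*

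*Then the functionals $p\mapsto p^{(k)}(t)$, $(t,k)\in S$, form a basis of the dual of $P_{N-1}$.*

A *certificate with weights* $w$ is a functional

$$\Lambda(g)=\sum_{k=0}^r\sum_{t\in T_k}\lambda_{k,t}\,g^{(k)}(t),$$

where the sets $T_k\subset[0,1]$ are finite, the $\lambda_{k,t}$ are nonzero, and

$$\Lambda(p)=0\quad(p\in P_n),\qquad \sum_{t\in T_k}|\lambda_{k,t}|=w_k\quad(k=0,\dots,r). \tag{1}$$

Put $\sigma_{k,t}=\operatorname{sgn}\lambda_{k,t}$. Let $V(\Lambda)$ be the space of those $q\in P_n$ for which there is a vector $c(q)=(c_0,\dots,c_r)$ such that, for $k=0,\dots,r$,

$$\sigma_{k,t}\,q^{(k)}(t)=c_k,\qquad t\in T_k, \tag{2}$$

$$q^{(k+1)}(t)=0,\qquad t\in T_k\cap(0,1). \tag{3}$$

For such $q$,

$$\sum_{k=0}^r w_kc_k=\Lambda(q)=0. \tag{4}$$

Conditions (1) are the multiplier equations that [7, Theorem 4] gives for (P). The statement of [7, Theorem 12] omits the equalities involving $w_k$. They are essential here, so we include their derivation. The use of interior extrema to obtain a poised Birkhoff problem is familiar from monotone and simultaneous approximation [4, 10, 11].

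**Lemma 1.** *Let $f\in C^{r+1}[0,1]\setminus P_n$. There is a certificate $\Lambda$ with weights $w$, with at most $n+2$ points in each $T_k$, such that $B(f)-B(f)\subset V(\Lambda)$ and the map $q\mapsto c(q)$ is injective on $V(\Lambda)$.*

*Proof.* Let $e=f-p^*$ with $p^*\in B(f)$. Since $f\notin P_n$ and $n\ge r$, we have $\|e^{(k)}\|>0$ for $k\le r$. Let $K_k$ be the convex hull, in the dual of $P_n$, of the functionals
$$p\mapsto \operatorname{sgn}\big(e^{(k)}(t)\big)\,p^{(k)}(t),\qquad |e^{(k)}(t)|=\|e^{(k)}\|.$$
Each $K_k$ is compact. The right derivative of $N_w(e-\varepsilon p)$ at $\varepsilon=0$ is $-\sum_k w_k\min_{\phi\in K_k}\phi(p)$, and it is nonnegative for every $p\in P_n$. By separation, $0\in\sum_k w_kK_k$. Carathéodory's theorem now gives a certificate of the stated size with $\Lambda(e)=N_w(e)$.

If $\tilde e$ is the error of any best approximation, then $\Lambda(\tilde e)=\Lambda(e)=N_w(\tilde e)$. This forces $\sigma_{k,t}\tilde e^{(k)}(t)=\|\tilde e^{(k)}\|$ on $T_k$, and hence $\tilde e^{(k+1)}=0$ on $T_k\cap(0,1)$. Subtracting two such errors gives (2) and (3). We also see that $T_k$ and $T_{k+1}$ have no common point in $(0,1)$.

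Suppose that $q\in V(\Lambda)$ and $c(q)=0$. Then (2) and (3) are homogeneous interpolation conditions, say $N$ in number. At interior points they occur in disjoint pairs of consecutive orders. The orders that occur form an initial segment of the nonnegative integers. Thus Theorem 1 applies. If $N\le n+1$, the functionals would be independent on $P_n$, contrary to (1). Hence $q\in P_{N-1}$, and so $q=0$. Q.E.D.

Call a certificate *separated* if $T_k\cap T_{k+1}=\emptyset$ for $k<r$ and no point of $(0,1)$ belongs to two of the sets $T_k$. All our examples come from the following partial converse of Lemma 1.

**Lemma 2.** *Let $\Lambda$ be a separated certificate with weights $w$.*

(i) *There is a polynomial $f$ such that $B(f)$ contains a neighborhood of $0$ in $V(\Lambda)$.*

(ii) *Suppose that $r=1$, $T_1\subset(0,1)$, and $q\in P_n$ satisfies* (2) *for $k=0,1$ and* (3) *for $k=0$. Then there is an $f$ with Lipschitz derivative such that $\varepsilon q\in B(f)$ for all small $|\varepsilon|$.*

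*Proof.* Say that a smooth function $h$ *peaks on* $T_k$ if $|h|$ attains its maximum exactly on $T_k$, its signs there are $\sigma_{k,t}$, and
$$h''\neq0\ \text{ on }T_k\cap(0,1),\qquad h'\ne0\ \text{ on }T_k\cap\{0,1\}.$$
If $h$ peaks on $T_k$, so does $h+v$, provided that $v$ is small in $C^2$, $\sigma_{k,t}v(t)$ is constant on $T_k$, and $v'=0$ on $T_k\cap(0,1)$.

We construct $g\in C^\infty[0,1]$ such that $g^{(k)}$ peaks on $T_k$ for every $k$. This is clearly possible for $k=0$. Suppose that it has been achieved for all orders below $k$. We modify $g$ twice near each $t\in T_k$.

First subtract $\chi((s-t)/\delta)\,(g(s)-P_t(s))$. Here $P_t$ is the Taylor polynomial of $g$ at $t$ of degree $k-1$, and $\chi$ is a smooth cutoff equal to $1$ near $0$. After this change $g^{(k)}$ vanishes near $T_k$.

Next fix $b>\|g^{(k)}\|$. Choose a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$, $\psi''(0)<0$, and $|\psi|<1$ elsewhere, whose moments of orders $0,\dots,k-1$ vanish on each of $[-1,0]$ and $[0,1]$. To obtain it, take a narrow spike and correct its moments by small multiples of fixed functions supported in $1/2<|s|<1$. If $t$ is an endpoint, only one half of $\psi$ is needed, and we replace the condition on $\psi''(0)$ by a nonzero one-sided first derivative. The $k$-fold integral $\varphi$ of $\psi$ from $0$ vanishes for $|s|\ge1$. Add to $g$ the function
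$$\sigma_{k,t}\,b\,\delta_1^k\,\varphi\big((s-t)/\delta_1\big).$$
For small $\delta_1$, the new $g^{(k)}$ peaks on $T_k$.

Both modifications can be made arbitrarily small in $C^{k-1}$, and neither changes a derivative of order below $k$ at $t$. Let $j<k$. In a fixed neighborhood of a point of $T_j\setminus T_k$, nothing has changed. A point of $T_j\cap T_k$ must be an endpoint, with $j\le k-2$. At such a point the value of $g^{(j)}$ is unchanged, and $g^{(j+1)}$ retains its sign on a fixed neighborhood. Outside these neighborhoods $|g^{(j)}|$ remains below its maximum. Thus $g^{(j)}$ still peaks on $T_j$, and the induction is complete.

By the Weierstrass theorem followed by a Hermite interpolation correction, we can approximate $g$ in $C^{r+2}$ by a polynomial $f$ that agrees with $g$ through order $r+1$ on $\bigcup_k T_k$. Then $(f-q)^{(k)}$ peaks on $T_k$ for all $k$ and all small $q\in V(\Lambda)$. Consequently, for every $p\in P_n$,
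$$N_w(f-q)=\Lambda(f-q)=\Lambda(f-p)\le N_w(f-p). \tag{5}$$
This proves (i).

For (ii), use a spike with a corner, $\psi(s)=1-C|s|$ near $0$, and take $f=g$. Then $f'$ is Lipschitz, and $|f'|$ decreases linearly on both sides of each point of $T_1$. For small $|\varepsilon|$, the maximum of $|f'-\varepsilon q'|$ is therefore attained at every point of $T_1$, whatever the values of $q''$. The argument on $T_0$ is unchanged, and (5) holds for $\varepsilon q$. Q.E.D.

## 2. The Dimension of the Solution Set

Let $\rho(w)$ be the transcendence degree over $\mathbb Q$ of the field $\mathbb Q(w_1/w_0,\dots,w_r/w_0)$. The next proof adapts the standard argument, by derivations, that the critical values of a polynomial with rational coefficients are algebraic.

**Theorem 2.** *For every certificate $\Lambda$ with weights $w$, the space $c(V(\Lambda))$ has dimension at most $r-\rho(w)$. Consequently,*
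$$\dim B(f)\le r-\rho(w)\qquad\text{for every } f\in C^{r+1}[0,1].$$
*In particular, if the ratios $w_k/w_0$, $1\le k\le r$, are algebraically independent, every such $f$ has a unique best approximation in every degree $n\ge r$.*

*Proof.* We may assume that $w_0=1$. Let $D:\mathbb R\to\mathbb R$ be a derivation, that is, an additive map with $D(ab)=aDb+bDa$. It vanishes on $\mathbb Q$. For $q\in V(\Lambda)$, let $q^D\in P_n$ be obtained by applying $D$ to the coefficients of $q$. Applying $D$ to (2) gives
$$Dc_k=\sigma_{k,t}\big[(q^D)^{(k)}(t)+q^{(k+1)}(t)\,Dt\big],\qquad t\in T_k.$$
The last term vanishes at interior points by (3), and at the endpoints because $D0=D1=0$. Multiply by $|\lambda_{k,t}|$ and sum to obtain
$$\sum_k w_k\,Dc_k=\Lambda(q^D)=0.$$
Applying $D$ to (4) now yields
$$\sum_k (Dw_k)\,c_k=0. \tag{6}$$

Choose a transcendence basis $w_{k_1},\dots,w_{k_\rho}$ among the weights, where $\rho=\rho(w)$. Derivations extend to field extensions in characteristic zero [8, Chapter VIII, Section 5]. Hence there are derivations $D_1,\dots,D_\rho$ of $\mathbb R$ with $D_iw_{k_j}=\delta_{ij}$. The vectors $w,D_1w,\dots,D_\rho w$ are linearly independent, since $w_0=1$ and $D_iw_0=0$. By (4) and (6), $c(q)$ is orthogonal to all of them.

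This proves the first assertion. The second follows from Lemma 1, the case $f\in P_n$ being trivial. Q.E.D.

**Theorem 3.** *For all integers $r\ge1$ and $0\le\rho\le r$, there are weights $w$ with $\rho(w)=\rho$, a degree $n\in\{r,r+1\}$, and a polynomial $f$ such that $\dim B(f)=r-\rho$.*

*Proof.* The case $\rho=r$ follows from Theorem 2. Otherwise put $d=r-\rho+1\ge2$. For $y\in(0,1)$, set $z_1=y$, $z_k=0$ for even $k$, and $z_k=1$ for odd $k\ge3$. The functionals $p^{(k)}(z_k)$, $0\le k\le d$, form a triangular system on $P_d$. Let $Q_0=1,\ Q_1=t,\ Q_2,\dots,Q_d$ be the dual basis, and put $a_k(y)=Q_k(1)$. Then
$$\Lambda_0(g)=g(1)-g(0)-\sum_{k=1}^d a_k(y)\,g^{(k)}(z_k)$$
vanishes on $P_d$, and $a_1=1$.

For $k\ge2$, the polynomial $Q_k''$ is nonzero, has rational coefficients, and does not depend on $y$. Moreover,
$$a_k(y)=\int_0^1\!\int_y^t Q_k''(s)\,ds\,dt.$$
Thus $a_k$ is a nonconstant polynomial with rational coefficients, and its integral over $[0,1]$ is zero.

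The space
$$U=\{q\in P_d:\ q(0)+q(1)=0,\ q''(y)=0\}$$
has dimension $d-1=r-\rho$. By Lemma 2 and Theorem 2, it suffices to find a separated certificate with $\rho(w)=\rho$ and $U\subset V(\Lambda)$.

Suppose first that $\rho=0$. Take $n=d=r+1$, and let $y\in(0,1)$ be a zero of $a_d$. We claim that $a_k(y)\ne0$ for $2\le k\le r$. Otherwise $\Lambda_0$ would give a dependence on $P_d$ among the $d+1$ functionals
$$p(0),\quad p(1),\quad p'(y),\quad p''(y),\quad p^{(j)}(z_j)\quad(2\le j\le d-1,\ j\ne k),$$
contrary to Theorem 1. Hence $\Lambda_0$ is a separated certificate with algebraic weights, and $U\subset V(\Lambda_0)$.

Suppose next that $1\le\rho<r$. Take $n=r$ and $y$ transcendental. Then all $a_k(y)$ are nonzero, and they generate a field of transcendence degree $1$. If $d=r$, take $\Lambda=\Lambda_0$.

If $d<r$, the value of $\Lambda_0(p)$ on $P_r$ depends only on $p^{(d+1)}$. Cancel it by a combination of values of $p^{(d+1)}$ at $r-d$ new interior points. Then, for each $k=d+1,\dots,r$, add a multiple of the divided difference of $g^{(k)}$ on $r+2$ further new interior points. These additions vanish on $P_r$, and they allow $w_{d+1},\dots,w_r$ to be any sufficiently large numbers. Choose these weights algebraically independent over $\mathbb Q(y)$. The resulting certificate is separated, and $\rho(w)=1+r-d=\rho$. Finally, $U\subset V(\Lambda)$ because $q^{(k)}\equiv0$ for $q\in U$ and $k>d$. Q.E.D.

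## 3. Exceptional Lengths

From now on $r=1$. A change of scale transforms the norm $\max|f|+\max|f'|$ on $[0,L]$ into $N_w$ on $[0,1]$, with $w=(1,1/L)$. Let $E_n$ be the set of $L>0$ for which, with these weights, some $f\in C^2[0,1]$ has more than one best approximation from $P_n$.

**Theorem 4.** *For every $n\ge1$, the set $E_n$ is finite, consists of algebraic numbers, and has least element $2$.*

*Proof.* Let $R_n$ be the set of $L>0$ for which there exist a certificate with weights $(1,1/L)$ and at most $n+2$ points in each $T_k$, and a $q\in V(\Lambda)$ with $c(q)\ne0$. Lemma 1 gives $E_n\subset R_n$. By Theorem 2, every element of $R_n$ is algebraic.

For each of the finitely many choices of cardinalities and signs, the conditions defining $R_n$ are polynomial equations and inequalities in $L$, the points, the multipliers, and the coefficients of $q$. By the Tarski–Seidenberg theorem, projections of semialgebraic sets are semialgebraic [3, Chapter 2]. Hence $R_n$ is a finite union of points and intervals. Being countable, it is finite.

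Let $y_j,\gamma_j$ be the nodes and weights of the $n$-point Gauss quadrature formula on $[0,1]$. Then
$$\Lambda(g)=\tfrac12\Big[g(1)-g(0)-\sum_j\gamma_jg'(y_j)\Big]$$
is a separated certificate with weights $(1,1/2)$, and $2t-1\in V(\Lambda)$. By Lemma 2, $2\in E_n$.

It remains to exclude $L<2$. Suppose that such an $L$ belongs to $R_n$. By (4) we may normalize $q$ so that $c(q)=(1,-L)$. Write $X=T_0$, $Y=T_1$, $\lambda_x=\lambda_{0,x}$, $\mu_y=-\lambda_{1,y}$, and $u=q'$. Then
$$q(x)=\operatorname{sgn}\lambda_x\quad(x\in X),\qquad u(y)=L\operatorname{sgn}\mu_y\quad(y\in Y).$$
Also $u=0$ on $X\cap(0,1)$ and $u'=0$ on $Y\cap(0,1)$. Since $\sum\lambda_x=0$, the nonzero step function $M(t)=\sum_{x>t}\lambda_x$ vanishes outside $[0,1]$ and satisfies
$$\int_0^1M(t)v(t)\,dt=\sum_{y\in Y}\mu_yv(y),\qquad v\in P_{n-1}. \tag{7}$$

Choose $0=\xi_0<\dots<\xi_m=1$, with $\xi_1,\dots,\xi_{m-1}\in X$, and alternating signs $s_i$, so that $s_iM$ is nonnegative and not identically zero on $(\xi_{i-1},\xi_i)$. Put $I_i=[\xi_{i-1},\xi_i]$. This interval contains a maximal interval $(a,b)$ on which $s_iM>0$. The jump of $M$ at $x$ is $-\lambda_x$, so $s_i\lambda_a<0<s_i\lambda_b$. Therefore $s_i(q(b)-q(a))=2$, and at some interior point $\zeta_i$ of $I_i$,
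$$s_iu(\zeta_i)\ge2>L. \tag{8}$$
In particular, $u$ is not constant.

Let $Y_i=\{y\in Y\cap I_i:\operatorname{sgn}\mu_y=s_i\}$. These sets are disjoint, since $u$ vanishes at $\xi_1,\dots,\xi_{m-1}$. Put $\nu_y=2$ for $y\in(0,1)$ and $\nu_y=1$ for $y\in\{0,1\}$, and let $d_i=\sum_{y\in Y_i}\nu_y$. With the appropriate sign, the polynomial
$$v(t)=\pm\prod_{i=1}^{m-1}(t-\xi_i)\prod_{i=1}^m\prod_{y\in Y_i}(t-y)^{\nu_y}$$
satisfies $s_iv\ge0$ on each $I_i$. For this $v$, the left side of (7) is positive and the right side is nonpositive. Hence $v\notin P_{n-1}$, that is,
$$m-1+\sum_i d_i\ge n. \tag{9}$$

On the other hand, $s_iu-L$ has a zero of multiplicity at least $\nu_y$ at each $y\in Y_i$. Let $e_i$ be the number of endpoints of $I_i$ that lie in $(0,1)$. At these endpoints $s_iu-L$ is negative. By (8), it has a zero of odd multiplicity between $\zeta_i$ and each of them. Such a zero either lies outside $Y_i$ or has multiplicity at least $3$.

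Thus $s_iu-L$ has at least $d_i+e_i$ zeros in $I_i\setminus\{\xi_1,\dots,\xi_{m-1}\}$, counting multiplicities. Apply Rolle's theorem on these disjoint intervals. By (9), the number of zeros of $u'$ is at least
$$\sum_{i=1}^m(d_i+e_i-1)=\sum_i d_i+m-2\ge n-1.$$
This is impossible, because $u'$ is a nonzero polynomial of degree at most $n-2$. Q.E.D.

Theorem 4 has an interpretation for the vector-valued objective $(\|f-p\|,\|f'-p'\|)$, with efficient points defined as in [7, Section 4]. The feasible pairs $(\tau_0,\tau_1)$ of (P) form a convex set. A segment of efficient pairs with slope $-L$ lies on a supporting line, so all its points minimize $\tau_0+\tau_1/L$. Hence, for $f\in C^2[0,1]$, every straight piece of the efficient curve has its slope in the finite set $-E_n$, which does not depend on $f$.

## 4. Density of the Exceptional Lengths

The next theorem shows that no interval of lengths beyond $2$ is free of exceptions. The construction places the points of $T_1$ in the classical electrostatic equilibrium of Stieltjes [13, Section 6.8]. This gives a formula of Gaussian type for Birkhoff data (compare [6]). We then optimize over the points of $T_0$.

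**Theorem 5.** *For all integers $m,l\ge1$, with $n=2m+l$, there is a number $L_{m,l}\in E_n$ for which uniqueness fails with a polynomial $f$. These numbers satisfy*
$$L_{m,l}\longrightarrow\frac{2}{\sin^2\pi\theta}\qquad\text{as } n\to\infty,\quad \frac mn\to\theta\in\big(0,\tfrac12\big). \tag{10}$$
*Consequently, $\operatorname{dist}(L,E_n)\to0$ as $n\to\infty$ for every $L\ge2$.*

*Proof.* (a) *A family of certificates.* Let $x=(x_1,\dots,x_l)$ range over the open simplex
$$0=x_0<x_1<\dots<x_l<x_{l+1}=1,$$
and put $A(t)=\prod_{i=0}^{l+1}(t-x_i)$. On the region $0<y_1<\dots<y_m<x_1$, the function
$$\Phi(y)=2\sum_{i<j}\log|y_j-y_i|+\sum_j\log|A(y_j)|$$
has negative definite Hessian and tends to $-\infty$ at the boundary. It therefore has a unique maximum point $y(x)$, which depends smoothly on $x$. For this point put
$$\omega(t)=\prod_j(t-y_j),\qquad \Omega=A\omega^2.$$

The equation $\partial\Phi/\partial y_j=0$ says that $\Omega(t)/(t-y_j)^2$ has zero derivative at $y_j$. For a polynomial $p$, the residue of $p/\Omega$ at $y_j$ is thus $p'(y_j)/(A(y_j)\omega'(y_j)^2)$. Define
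$$\alpha_i=\frac{\kappa}{|\Omega'(x_i)|},\qquad \beta_j=\frac{\kappa}{|A(y_j)|\,\omega'(y_j)^2},\qquad W(x)=\sum_j\beta_j,$$
where $\kappa>0$ is chosen so that $\sum_i\alpha_i=1$. Set
$$\Lambda_x(g)=\sum_{i=0}^{l+1}(-1)^i\alpha_i\,g(x_i)+\sum_{j=1}^m\beta_j\,g'(y_j).$$

The signs of $\Omega'(x_i)$ and $A(y_j)$ are $(-1)^{l+1-i}$ and $(-1)^{l+1}$, respectively, and $\Omega$ is monic of degree $n+2$. Summing residues gives, for $p\in P_{n+1}$,
$$\Lambda_x(p)=(-1)^{l+1}\kappa\cdot(\text{coefficient of }t^{n+1}\text{ in }p). \tag{11}$$
Hence $\Lambda_x$ is a separated certificate with weights $(1,W(x))$.

(b) *The function $W$ attains its maximum.* Let $H=\max_{[0,x_1]}|\Omega|$. Replacing $y_j$ by another $t\in[0,x_1]$ cannot increase the symmetric function $e^\Phi$. Therefore
$$|A(y_j)|\,\omega'(y_j)^2\ge\max_{0\le t\le x_1}\frac{|\Omega(t)|}{(t-y_j)^2}\ge\frac H{x_1^2},$$
and so $W\le m\kappa x_1^2/H$.

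Now $\kappa\le|\Omega'(x_i)|$ for every $i$. Markov's inequality [5] gives $|\Omega'(0)|\le2(n+2)^2H/x_1$. We also have $|\Omega'(x_i)|\le x_{i+1}-x_i$ for $i\le l$, and Chebyshev's bound for monic polynomials gives $H\ge(x_1/4)^{n+2}$. Thus
$$W\le2m(n+2)^2x_1,\qquad W\le m\,(4/x_1)^{n+2}\min_{0\le i\le l}(x_{i+1}-x_i).$$
Together these show that $W\to0$ at the boundary of the simplex. So $W$ has an interior maximum, and we define
$$L_{m,l}=1/\max_x W(x).$$

(c) *The number $L=L_{m,l}$ is exceptional.* Fix a maximum point $x$. By Theorem 1 there is a $q\in P_{n+1}$ with
$$q(x_i)=(-1)^{i+1}\quad(0\le i\le l+1),\qquad q'(y_j)=L,\quad q''(y_j)=0\quad(1\le j\le m).$$
We have $\Lambda_x(q)=-1+LW=0$, so $q\in P_n$ by (11).

Keep this polynomial fixed. The identity $\Lambda_{\tilde x}(q)=0$ holds for all $\tilde x$ in the simplex. Differentiating it with respect to $\tilde x_i$ at $x$, for $1\le i\le l$, gives
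$$-\frac{\partial}{\partial x_i}\sum_h\alpha_h+L\frac{\partial W}{\partial x_i}+(-1)^i\alpha_iq'(x_i)+\sum_j\beta_jq''(y_j)\frac{\partial y_j}{\partial x_i}=0.$$
The first, second, and fourth terms vanish. Hence $q'(x_i)=0$ for $1\le i\le l$, and $q$ is a nonzero element of $V(\Lambda_x)$. Lemma 2 gives a polynomial $f$ with more than one best approximation.

We record two further properties of $q$. By Rolle's theorem, $q''$ has at least $2m-1$ distinct zeros in $[y_1,y_m]$ and at least $l-1$ in $(x_1,x_l)$. It is not identically zero, since $q'(y_m)=L$ and $q'(x_1)=0$. These $n-2$ zeros are therefore all its zeros, and they are simple. Since $q''<0$ on $(y_m,x_1)$, each $y_j$ is a local maximum of $q'$, and $q'\le L$ throughout $[0,x_1]$. From $q(0)=-1$ and $q(x_1)=1$ we obtain
$$Lx_1\ge2,\qquad |q|\le L\ \text{ on }[0,x_1]. \tag{12}$$

(d) *The upper estimate in* (10). Put $s=\sin^2\pi\theta$. Fix $0<\eta<2\theta$, and let $N=\lfloor(1-\eta)n\rfloor$. Then $N>l$ for large $n$. Write
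$$C_N(t)=\cos\big(N\arccos(1-2t)\big),\qquad t_j=\sin^2\frac{j\pi}{2N}\quad(0\le j\le N),$$
so that $C_N(t_j)=(-1)^j$. The Lagrange fundamental polynomials for the nodes $t_j$ are bounded by $2$ on $[0,1]$. Indeed, the one belonging to $t_j$ is $\frac2N\sum''_{0\le\nu\le N}C_\nu(t_j)C_\nu(t)$, or half of this when $j=0,N$. The double prime halves the first and last terms.

We evaluate $W$ at a trial point. Let $x_2,\dots,x_{l+1}$ be the $l$ largest nodes $t_j$, and put $x_1=(1-\eta)x_2$. Then
$$x_1\longrightarrow s_\eta=(1-\eta)\sin^2\frac{\pi(2\theta-\eta)}{2(1-\eta)}>0.$$
For $i\ge2$, let $p_i\in P_n$ be the fundamental polynomial of the node $x_i$ multiplied by $(t/x_i)^{n-N}$. It equals $1$ at $x_i$ and vanishes at all other $x_h$ except possibly $x_1$. On $[0,x_1]$,
$$|p_i|\le\varepsilon_n:=2(1-\eta)^{n-N},\qquad |p_i'|\le2n^2\varepsilon_n/x_1.$$

The equation $\Lambda_x(t)=0$ shows that $W\le1$. Hence $\Lambda_x(p_i)=0$ gives
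$$\alpha_i\le\varepsilon_n(1+2n^2/x_1),\qquad i\ge2.$$
Since $\varepsilon_n$ decreases exponentially, $\sum_{i\ge2}\alpha_i\to0$. Now $\Lambda_x(1)=0$ gives $\alpha_0,\alpha_1\to1/2$, and $\Lambda_x(t)=0$ gives $W(x)\to s_\eta/2$. Letting $\eta\to0$, we conclude that
$$\limsup L_{m,l}\le2/s. \tag{13}$$

(e) *The lower estimate in* (10). Return to the maximum point $x$ and the polynomial $q$ of (c). By (12), it suffices to prove that $\limsup x_1\le s$. If this is false, there are constants $s<a<b<1$ such that $x_1>b$ along a subsequence. With $\eta$ and $N$ as above, put
$$G(t)=C_N(t)\Big(\frac{1-t}{1-b}\Big)^{n-N}\in P_n.$$
On $[x_1,1]$ we have $|G|<1$. Hence $q-G$ alternates in sign at $x_1,\dots,x_{l+1}$.

By (12) and (13), $q$ is bounded on $[0,a]$ uniformly in $n$. At the nodes $t_j\le a$, however,
$$|G(t_j)|\ge\Big(\frac{1-a}{1-b}\Big)^{n-N}\longrightarrow\infty.$$
So for large $n$, the polynomial $q-G$ also alternates in sign at those nodes. Counting its zeros gives
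$$l+\Big\lfloor\frac{2N}{\pi}\arcsin\sqrt a\Big\rfloor\le n=2m+l.$$
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. The result is $\arcsin\sqrt a\le\pi\theta$, contrary to $a>s$. This proves (10).

Finally, given $L>2$, choose $\theta\in(0,\frac12)$ with $\sin^2\pi\theta=2/L$, and take $m=\lfloor\theta n\rfloor$. The case $L=2$ is contained in Theorem 4. Q.E.D.

Exceptional lengths need not be rational. For $m=l=1$, affine changes of the variable and of the values turn $q$ into $t-t^3/3$ on an interval $[-a,b]$, with $y_1=0$ and $x_1=1$. The equilibrium equation becomes $b-a=ab$, and $q(-a)=q(b)$ becomes $a^2-ab+b^2=3$. Solving these gives
$$L_{1,1}=\frac{2(a+b)}{q(1)-q(b)}=\frac{11+\sqrt{13}}{9}\sqrt{\frac{3+3\sqrt{13}}2}=4.265\ldots\in E_3.$$

## 5. Functions with a Lipschitz Derivative

The second derivative of $f$ entered Theorem 4 only through condition (3). We now show that it cannot be replaced by a Lipschitz condition on $f'$.

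**Theorem 6.** *For every $L>0$ and every $n\ge2$, there is a function $f$ with Lipschitz derivative for which* (P), *with $r=1$ and $w=(1,1/L)$, has infinitely many solutions.*

*Proof.* Let $0<h\le1$. Suppose that $\sum_j\gamma_jv(y_j)$ is a quadrature formula for $\int_0^hv$ which is exact on $P_{n-1}$, has its nodes in $(0,h)$, and satisfies $\sum_j|\gamma_j|=2/L$. After zero terms are discarded,
$$\Lambda(g)=\tfrac12\Big[g(h)-g(0)-\sum_j\gamma_jg'(y_j)\Big]$$
is a separated certificate with weights $(1,1/L)$.

If $L>2$, take $h=2/L$ and the Gauss formula with $n-1$ nodes. It is exact through degree $2n-3\ge n-1$. With $\omega(t)=\prod_j(t-y_j)$, put $q'=1-\omega/\omega(h)$. Then $q'(y_j)=1$ and $q'(h)=0$.

If $L\le2$, take $h=1$ and consider interpolatory formulas with $n$ ordered interior nodes. The sum $\sum_j|\gamma_j|$ depends continuously on the nodes and equals $1$ at the Gauss nodes. It tends to infinity when all nodes tend to $0$, because $\sum_j\gamma_jy_j=1/2$. Hence it takes the value $2/L$. For such a formula choose $q'\in P_{n-1}$ with $q'(y_j)=\operatorname{sgn}\gamma_j$.

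In either case choose the constant term of $q$ so that $q(0)+q(h)=0$. Then $q\ne0$, and Lemma 2(ii) applies. Q.E.D.

## 6. Conclusions

For polynomial approximation of $C^{r+1}$ functions with constant weights, the multiplier equations of (P) give the sharp bound $r-\rho(w)$ on the dimension of the solution set. For $r=1$ and $C^2$ functions, uniqueness holds in every degree for all lengths below $2$. On $[2,\infty)$, the lengths for which it fails in some degree form a dense set of algebraic numbers. If $f'$ is only Lipschitz, uniqueness fails for every length in every degree $n\ge2$.

We have not determined which algebraic numbers greater than $2$ belong to $\bigcup_nE_n$, nor how fast the number of elements of $E_n$ tends to infinity.

## References

1. K. Atkinson and A. Sharma, A partial characterization of poised Hermite–Birkhoff interpolation problems, *SIAM J. Numer. Anal.* **6** (1969), 230–235.
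2. A. Bacopoulos, Nonlinear Chebyshev approximation by vector-norms, *J. Approximation Theory* **2** (1969), 79–84.
3. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
4. B. L. Chalmers, Uniqueness of best approximation of a function and its derivatives, *J. Approximation Theory* **7** (1973), 213–225.
5. E. W. Cheney, "Introduction to Approximation Theory," McGraw-Hill, New York, 1966.
6. N. Dyn, On the existence of Hermite–Birkhoff quadrature formulas of Gaussian type, *J. Approximation Theory* **31** (1981), 22–32.
7. K. R. Gehner, Characterization theorems for constrained approximation problems via optimization theory, *J. Approximation Theory* **14** (1975), 51–76.
8. S. Lang, "Algebra," revised 3rd ed., Springer, New York, 2002.
9. P. J. Laurent, Théorèmes de caractérisation d'une meilleure approximation dans un espace normé et généralisation de l'algorithme de Rémès, *Numer. Math.* **10** (1967), 190–208.
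10. G. G. Lorentz and K. L. Zeller, Monotone approximation by algebraic polynomials, *Trans. Amer. Math. Soc.* **149** (1970), 1–18.
11. R. A. Lorentz, Nonuniqueness of simultaneous approximation by algebraic polynomials, *J. Approximation Theory* **13** (1975), 17–23.
12. D. G. Moursund, Chebyshev approximations of a function and its derivatives, *Math. Comp.* **18** (1964), 382–389.
13. G. Szegő, "Orthogonal Polynomials," 4th ed., American Mathematical Society, Providence, RI, 1975.
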